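# On the High-SNR Sum-Rate Loss of the Additive-Multiplicative MAC and the Limit of Phase-Only Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the additive-multiplicative multiple access channel (AM-MAC) $Y=(a+X_2)X_1+Z$ with $a>0$, the sum capacity is attained only when the backscatter device (BD) sends no information. This paper asks how much sum rate a BD message of rate $R$ must cost, and when the BD must absorb power to minimize that cost. We give three results as the signal-to-noise ratio $P$ grows. Firstly, for fixed $a>0$, with $R$ bounded away from zero and $e^R=o(P)$, we determine the loss up to a factor $1+o(1)$. Its order changes from $e^{2R}/P$ to $(e^R/P)^{2/3}$ at $R=\frac14\log P$. Secondly, in the same range, phase-only reflection attains the minimum loss asymptotically if and only if $R-\frac14\log P\to-\infty$. Thirdly, for $a>1$, we determine up to a vanishing error an arc of the capacity boundary on which the loss stays positive. For large $a$, this arc extends to about $0.27$ nat below the largest BD rate, and the underlying outer bound provably ceases to be tight there.

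**Index Terms.** Multiple access channel, symbiotic radio, high-SNR asymptotics, phase-only reflection, Mellin transform.

## I. Introduction

On the Gaussian multiple access channel, two users can trade rate along a whole face of the capacity region without losing sum rate [2]. Symbiotic radio behaves differently. A passive BD communicates by varying its reflection of the signal of a primary transmitter (PT), and each variation weakens the combined path to the receiver.

Zhang and Liang [1] model this system by the AM-MAC
$$Y=(a+X_2)X_1+Z,\qquad \mathbb E|X_1|^2\le P,\qquad |X_2|\le1, \tag{1}$$
where $a>0$ is the relative strength of the direct link. We normalize $Z\sim\mathcal{CN}(0,1)$. They show that the sum capacity is $C_{\rm sum}=\log(1+(1+a)^2P)$ and that it requires $X_2=1$. For the trade-off between the users, they study discreteness of the optimal inputs and compute the boundary numerically. This leaves open how large the loss is, and whether a lossless reflector, with $|X_2|=1$, can minimize it.

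Several neighboring problems are understood. For $a=0$, phase modulation carries $\frac12\log P+O(1)$ nats at no loss of sum rate [3]. With a direct link, rate regions for fixed finite BD alphabets are given in [4], [5]. The degrees of freedom of phase-only reflectors are found in [6], but they do not resolve bounded or vanishing losses. With an unmodulated carrier, the BD sees the peak-limited channel of [7], where phase-only modulation is optimal below about $4.8$ dB and has pre-log $1/2$ [8].

This paper makes three contributions. Firstly, we find the leading term of the loss wherever it vanishes and $R$ is bounded away from zero (Theorem 1). Secondly, we show that a direct link makes phase-only reflection asymptotically suboptimal for this loss at pre-log $1/4$, half of what the phase can carry (Theorem 2). Thirdly, for $a>1$, we derive an explicit high-SNR outer bound, attain it on an arc, and show that it is not tight for large weights (Theorem 3). The discreteness results of [1] are not used.

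The proofs draw on known tools. Talagrand's inequality [10] was applied near a corner point of a capacity region by Polyanskiy and Wu [11]. Polar decompositions of mutual information appear in [12]. Regularized gamma output densities are used for duality bounds in [13], and densities with tails attached to the input set in [14]. The Mellin transform is the classical tool for products of independent variables [15].

Section II states and proves the results, with technical steps deferred to the appendices. Section III evaluates the formulas, and Section IV concludes.

*Notation.* Logarithms are natural, $\gamma$ is Euler's constant, and $\psi=\Gamma'/\Gamma$. The closed unit disk is $\mathcal D$. We write $H=a+X_2$, $W=|X_1|^2/P$ and $S=(1+a)^2P$. The variable $T$ is exponential with mean one, and $N\sim\mathcal N(0,\frac12)$. The law $\mathrm{Gamma}(\mu)$ has density $u^{\mu-1}e^{-u}/\Gamma(\mu)$. Between functions, $\sim$ means that the ratio tends to one. Positive constants $c,C$ may change from line to line.

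## II. The Main Results

An *input* is a triple $(Q,X_1,X_2)$ satisfying the constraints in (1), with $Q$ finite and $X_1,X_2$ independent given $Q$. The capacity region is the closure of the set of pairs satisfying
$$R_1\le I(X_1;Y|X_2,Q),\quad R_2\le I(X_2;Y|X_1,Q),\quad R_1+R_2\le I(X_1,X_2;Y|Q) \tag{2}$$
for some input [2]. Our converses let the power depend on $Q$, and our constructions do not use $Q$. The results therefore also hold for the convex-hull formulation of [1].

The *loss* of an input is $\delta=C_{\rm sum}-I(X_1,X_2;Y|Q)$. Define
$$\Delta(R)=\inf\{\delta:\ I(X_2;Y|X_1,Q)\ge R\}. \tag{3}$$
Below the largest BD rate, the boundary of the region is $R_1=C_{\rm sum}-R_2-\Delta(R_2)$. Let $\Delta_\circ(R)$ be the same infimum under the restriction $|X_2|=1$, with $\inf\emptyset=\infty$.

The fraction of received power lost by reflecting with coefficient $x$ is
$$g(x)=1-\frac{|a+x|^2}{(1+a)^2}=\alpha|1-x|^2+\beta(1-|x|^2),\qquad \alpha=\frac{a}{(1+a)^2},\quad \beta=\frac1{1+a}. \tag{4}$$
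Two functions that depend on neither $a$ nor $P$ enter the answer:
$$F(s)=\tfrac12\mathbb E\log(1+2sT),\qquad G(m)=\sup_{U\ge0,\ \mathbb EU\le m}I_U,\qquad I_U=I(U;\sqrt T\,U+N\,|\,T), \tag{5}$$
where $U,T,N$ are independent. They are the capacities, under Rayleigh fading, of a real Gaussian channel and of the optical intensity channel of [9].

**Theorem 1.** Fix $a>0$. Let $P\to\infty$ and $R=R(P)$, with $\liminf R>0$ and $e^R/P\to0$. Put $\xi=e^RP^{-1/4}$. Then $\Delta(R)\sim\Delta^*$, where
$$\Delta^*=\begin{cases}
\alpha F^{-1}(R)/P, & \text{if }\xi\to0,\\[3pt]
P^{-1/2}\,\min\limits_{m\ge0}\big\{\tfrac12\alpha e^{\gamma}\xi_0^2\,e^{-2G(m)}+2\beta m\big\}, & \text{if }\xi\to\xi_0\in(0,\infty),\\[3pt]
3\big(\tfrac\pi2e^{2\gamma-1}\alpha\beta^2\big)^{1/3}\,(e^R/P)^{2/3}, & \text{if }\xi\to\infty.
\end{cases} \tag{6}$$
In each case this loss is attained with $X_1\sim\mathcal{CN}(0,P)$.

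**Theorem 2.** Under the assumptions of Theorem 1, the ratio $\Delta_\circ(R)/\Delta(R)$ tends to $1$ if $\xi\to0$, to a number in $(1,\infty)$ if $\xi\to\xi_0\in(0,\infty)$, and to $\infty$ if $\xi\to\infty$.

*Remark 1.* The exponent $1/4$ has a geometric explanation. A phase excursion $\theta$ costs about $\alpha\theta^2$, while moving one noise width into the disk costs order $P^{-1/2}$. These are comparable when $\theta$ has order $P^{-1/4}$, and such an arc holds about $P^{1/4}$ distinguishable phases. ∎

We next consider $R=\log P-O(1)$. For $\mu>1$, put $\nu=\mu-1$ and let $V_P(\mu)$ be the maximum of $R_1+\mu R_2$ over the region. It is the supremum over inputs of $I(X_1,X_2;Y|Q)+\nu I(X_2;Y|X_1,Q)$. For $a>1$ and $k>0$, define a density on $\mathcal D$ by
$$f_k(x)=\frac{e^{k|a+x|^2}}{\pi\,\Omega(k)\,|a+x|^2},\qquad \Omega(k)=\frac1\pi\int_{\mathcal D}\frac{e^{k|a+x|^2}}{|a+x|^2}\,dx,$$
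and set
$$J_a(\mu)=\log\Gamma(\mu)-\mu+\min_{k>0}\big\{\nu\log\Omega(k)-\mu\log(\nu k)\big\}. \tag{7}$$
The expression in braces is strictly convex and diverges at both ends. Its minimizer $k$ satisfies
$$\nu k\,\mathbb E_{f_k}|H|^2=\mu. \tag{8}$$

**Theorem 3.** Let $a>1$ and $\mu>1$.

1. $\limsup_{P\to\infty}[V_P(\mu)-\mu\log P]\le J_a(\mu)$.
2. There are numbers $\mu_a\in(1,2]$, with $\mu_a\to2$ as $a\to\infty$, such that $V_P(\mu)-\mu\log P\to J_a(\mu)$ whenever $\mu<\mu_a$. This is attained with $X_2\sim f_k$ and a gamma-distributed received signal power, at the point
$$\begin{aligned}
R_2&=\log\frac{P\,\Omega(k)}{\nu k}+\psi(\mu)-1-\frac\mu\nu+o(1),\\
R_1+R_2&=\log\frac{P\,\Gamma(\mu)}{\nu k}+\nu-\nu\psi(\mu)+o(1).
\end{aligned} \tag{9}$$
3. The inequality in part 1 is strict if
$$\mu>\bar\mu_a\triangleq1+\frac{2a}{(a^2-1)\log\frac{a+1}{a-1}}.$$
Here $\bar\mu_a\to2$ as $a\to\infty$.
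4. If $a\ge2$ and $\mu\ge3/2$, then $V_P(\mu)-\mu\log P\ge J_a(\mu)-C\mu/a^2$ for all $P$, with an absolute constant $C$.

### A. Converse Analysis

For a law of $X_2$, define
$$\iota(w)=I(X_2;\sqrt{Pw}\,X_2+Z),\qquad \bar I=\mathbb E\,\iota(T),\qquad \bar g=\mathbb E\,g(X_2).$$
Thus $\bar I$ is the BD rate under a Gaussian carrier. The first lemma shows that, when the loss is small, little is gained from a non-Gaussian carrier or from time sharing.

**Lemma 1.** Let $S\ge3$. For any input with loss $\delta$, the marginal law of $X_2$ satisfies
$$\Big(1-\frac e{1+S}\Big)\bar g\le\delta,\qquad I(X_2;Y|X_1,Q)\le\bar I+5(\delta+1/S)^{1/4}.$$

*Proof:* See Appendix B. ∎

**Lemma 2.** Let $X_2=(1-U/\sqrt P)e^{j\theta}$ with $U\ge0$, and put $s=P\,\mathbb E\theta^2$. Suppose that $\mathbb E\theta^2\to0$ and $\operatorname{ess\,sup}U=o(\sqrt P)$ as $P\to\infty$. Then
$$\bar I\le F(s)+I_U+o(1),$$
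with equality if $\theta$ is zero-mean Gaussian and independent of $U$.

*Proof:* See Appendix C. ∎

**Lemma 3.** Let $\Lambda\ge1$ and let $f:\mathcal D\to\mathbb R$ be $\Lambda$-Lipschitz. Extend it by $f(x)=f(x/|x|)+\Lambda(|x|-1)$ for $|x|>1$, and let $\pi_f$ be the density on $\mathbb C$ proportional to $e^{-f}$. Then, for $w>0$,
$$\begin{aligned}
\iota(w)\le{}&\log\frac{Pw}{\pi e}+\mathbb Ef(X_2)+\log\Big(\int_{\mathcal D}e^{-f}+\frac2\Lambda\int_{-\pi}^{\pi}e^{-f(e^{j\theta})}d\theta\Big)\\
&+\frac{2\Lambda}{\sqrt{Pw}}-D\big(X_2+Z/\sqrt{Pw}\,\big\|\,\pi_f\big).
\end{aligned}$$

*Proof:* Put $X'=X_2+Z/\sqrt{Pw}$. Then $\iota(w)=\log\frac{Pw}{\pi e}+h(X')$, and $h(X')=\mathbb Ef(X')+\log\int_{\mathbb C}e^{-f}-D(X'\|\pi_f)$. The extension is $2\Lambda$-Lipschitz, $\mathbb E|Z|\le1$, and $\int_0^\infty(1+t)e^{-\Lambda t}dt\le2/\Lambda$. ∎

We also need the local form of $g$. It vanishes on $\mathcal D$ only at $1$, and
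$$g(\rho e^{j\theta})=(1+o(1))\big(\alpha\theta^2+2\beta(1-\rho)\big)\quad\text{as }(\rho,\theta)\to(1,0). \tag{10}$$
The same holds for $\hat g=-\log(1-g)$. For $u\in\{g,\hat g\}$ and $\lambda\to\infty$, Laplace's method therefore gives
$$\int_{\mathcal D}e^{-\lambda u}\sim A\lambda^{-3/2},\qquad\int_{\mathcal D}\lambda u\,e^{-\lambda u}\sim\tfrac32A\lambda^{-3/2},\qquad A=\frac{\sqrt\pi}{2\beta\sqrt\alpha}. \tag{11}$$

#### 1) Case for bounded $\xi$

The properties of $F$ and $G$ used here are in Appendix A. Since $\Delta^*=O(P^{-1/2})$, it suffices to consider inputs with BD rate at least $R$ and $\delta=O(P^{-1/2})$. Lemma 1 gives
$$\bar g\le(1+o(1))\delta,\qquad\bar I\ge R-o(1). \tag{12}$$

Replace $X_2$ by $1$ on the event $|1-X_2|>P^{-1/8}$. By (4), this event has probability $p_0=O(P^{-1/4})$. The replacement does not increase $\bar g$. Conditioning on the indicator of the event and using concavity in the input law, we see that $\bar I$ decreases by at most $H_b(p_0)+p_0\log(1+P)=o(1)$, where $H_b$ is the binary entropy.

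Lemma 2 and (10) now apply. With $m=\mathbb EU$, they yield
$$F(s)+G(m)\ge R-o(1),\qquad\delta\ge(1-o(1))\Big(\frac{\alpha s}P+\frac{2\beta m}{\sqrt P}\Big). \tag{13}$$

If $\xi\to0$, we may assume $\delta=o(P^{-1/2})$. Then $m\to0$, so $G(m)\to0$ and $s\ge(1-o(1))F^{-1}(R)$.

If $\xi\to\xi_0$, then $m$ is bounded and $s\ge(1-o(1))\frac12e^{\gamma}\xi_0^2\sqrt P\,e^{-2G(m)}$.

In both cases $\delta\ge(1-o(1))\Delta^*$. For phase-only inputs $m=0$, so in both cases
$$\Delta_\circ(R)\ge(1-o(1))\,\alpha F^{-1}(R)/P. \tag{14}$$

#### 2) Case for $\xi\to\infty$

Put $\lambda=3/(2\Delta^*)$. Then $\lambda\to\infty$ and $\lambda=o(\sqrt P)$. The last line of (6) is equivalent to
$$R=\log\frac P{\pi e}-\gamma+\frac32+\log\big(A\lambda^{-3/2}\big). \tag{15}$$
Apply Lemma 3 with $f=\lambda g$, $\Lambda=(\lambda\sqrt P)^{1/2}$ and $w=T$. The integral over the circle is $O(\lambda^{-1/2})$, so its contribution is $o(\lambda^{-3/2})$. Since $\mathbb E\log T=-\gamma$ and $\mathbb ET^{-1/2}<\infty$, (11) and (15) give
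$$\bar I\le R+\lambda\bar g-\tfrac32+o(1).$$
We may assume $\delta\to0$, so that (12) holds. Hence $\delta\ge(1-o(1))\Delta^*$.

Now take phase-only inputs with BD rate at least $R$ and $\delta\to0$. For $|\theta|\le\pi$ we have $g(e^{j\theta})\ge4\alpha\theta^2/\pi^2$. Lemmas 1 and 2 then give $R\le F(CP\delta)+o(1)$, so
$$\delta\ge ce^{2R}/P\ge c\,\xi^{4/3}\Delta^*.$$
Since $\Delta^*\to0$, the ratio $\Delta_\circ(R)/\Delta^*$ cannot stay bounded along any subsequence. It therefore tends to infinity.

#### 3) Case for a fixed weight $\mu$

Let $a>1$ and let $k$ satisfy (8). Put $\epsilon=P^{-1/2}$ and $\epsilon'=(1+a)^2\epsilon$. We condition on a value of $Q$ and write $p=\mathbb EW$. All $o(1)$ terms below are uniform over inputs.

The function $f(x)=\log|a+x|^2-k|a+x|^2$ is Lipschitz on $\mathcal D$ because $a>1$. Use $\iota(W)\le\iota(W+\epsilon)$, Lemma 3 with $\Lambda=P^{1/8}$, and convexity of divergence:
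$$I(X_2;Y|X_1)\le\log\frac{P\Omega(k)}e+\mathbb E\log\big((W+\epsilon)|H|^2\big)-k\,\mathbb E|H|^2-D_2+o(1). \tag{16}$$
Here $D_2=D\big(X_2+Z/\sqrt{P(W+\epsilon)}\,\|\,\pi_f\big)$. Since $\log(|y|^2+\epsilon')$ is subharmonic,
$$\mathbb E\log\big((W+\epsilon)|H|^2\big)\le\mathbb E\log(W|H|^2+\epsilon')\le\mathbb E\log(|Y|^2/P+\epsilon'). \tag{17}$$

Next put $p'=p+\sqrt\epsilon$ and $\lambda=\nu k/p'$. Let $D_1$ be the divergence of $Y/\sqrt P$ from the density proportional to $(|y|^2+\epsilon')^\nu e^{-\lambda|y|^2}$. The normalizing integral is at most $\pi e^{\lambda\epsilon'}\Gamma(\mu)\lambda^{-\mu}$, and $\lambda(\epsilon'+1/P)=o(1)$. Therefore
$$\begin{aligned}
I(X_1,X_2;Y)\le{}&\log\frac{P\Gamma(\mu)}e-\mu\log\lambda+\nu k\,\mathbb E|H|^2\\
&-\nu\,\mathbb E\log(|Y|^2/P+\epsilon')-D_1+o(1).
\end{aligned} \tag{18}$$
Adding $\nu$ times (16) to (18) and using (17), we obtain
$$I(X_1,X_2;Y)+\nu I(X_2;Y|X_1)\le\mu\log P+J_a(\mu)+\mu(p'-1)-\mathcal E+o(1), \tag{19}$$
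where $\mathcal E=\mu(p'-1-\log p')+D_1+\nu D_2\ge0$. Averaging over $Q$ proves part 1 of Theorem 3.

Tightness of (19) depends on a factorization. Call $f_k$ *$\mu$-matched* if, for $X_2\sim f_k$, there is an independent $W'\ge0$ with $W'|H|^2\sim\mathrm{Gamma}(\mu)$.

**Lemma 4.** For $a>1$ and $k>0$, put $K=(1+a)^2k$ and $L=2\log\frac{a+1}{a-1}$.

- (a) We have $\mathbb E_{f_k}|H|^2\ge a^2-1$. If $f_k$ is $\mu$-matched, then $4ak\ge\mu L$.
- (b) For every $a_0>1$ and $d\in(0,\frac12]$ there is $\varepsilon_0>0$ with the following property. If $a\ge a_0$, $K\ge2+2d$ and $(K+1/L)^{-1}\le\varepsilon_0$, then $f_k$ is $\mu$-matched for all $\mu\in(1,2]$.

*Proof:* See Appendix D. ∎

Suppose that equality holds in part 1. By (19), along some sequence $P\to\infty$ there are inputs and values of $Q$ for which $\mathcal E\to0$. Then $p\to1$. By Pinsker's inequality, $X_2$ converges in law to $f_k$ and $\nu k|Y|^2/P$ converges in law to $\mathrm{Gamma}(\mu)$. The latter limit is shared by $\nu kW|H|^2$.

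The variables $W$ are tight and independent of $X_2$, so a subsequential limit shows that $f_k$ is $\mu$-matched. Lemma 4(a) and (8) now give
$$\mu L\le4ak\le\frac{4a\mu}{\nu(a^2-1)},$$
that is, $\mu\le\bar\mu_a$. This proves part 3.

### B. Achievability

For $X_1\sim\mathcal{CN}(0,P)$, the BD rate is $\bar I$. Since $I(X_1,X_2;Y)\ge I(X_1;Y|X_2)$, the loss satisfies
$$\delta\le\mathbb E\log\frac{1+S}{1+S(1-g(X_2))}\le\mathbb E\min\{\hat g(X_2),C_{\rm sum}\}. \tag{20}$$

#### 1) Case for bounded $\xi$

Fix $\epsilon>0$ and a bounded $U\ge0$, taking $U=0$ if $\xi\to0$. Let $s=(1+\epsilon)F^{-1}(R-I_U)$, so that $c\le s\le C\sqrt P$. Take $X_2=(1-U/\sqrt P)e^{j\theta}$ with $\theta\sim\mathcal N(0,s/P)$ independent of $U$.

By Lemma 2, $\bar I\ge R$ for large $P$. The event $|\theta|>P^{-1/8}$ has probability at most $2e^{-cP^{1/4}}$. Hence (10) and (20) give
$$\delta\le(1+o(1))\Big(\frac{\alpha s}P+\frac{2\beta\,\mathbb EU}{\sqrt P}\Big).$$
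Letting $\epsilon\downarrow0$ and optimizing over bounded $U$ proves the first two lines of (6).

The choice $U=0$ is phase-only and meets (14). If $\xi\to0$, the ratio in Theorem 2 thus tends to one. If $\xi\to\xi_0$, then $\sqrt P\,\Delta_\circ(R)$ tends to the value at $m=0$ of the expression minimized in (6). That value exceeds the minimum, because $G(m)/m\to\infty$ as $m\downarrow0$.

#### 2) Case for $\xi\to\infty$

Fix $\epsilon\in(0,1)$ and let $X_2$ have density proportional to $e^{-(1-\epsilon)\lambda\hat g}$ on $\mathcal D$, with $\lambda=3/(2\Delta^*)$. By (11) and (15),
$$\bar I\ge\log\frac P{\pi e}-\gamma+h(X_2)=R-\tfrac32\log(1-\epsilon)+o(1),$$
which exceeds $R$ for large $P$. By (11) and (20), $\delta\le(1+o(1))\Delta^*/(1-\epsilon)$. Letting $\epsilon\downarrow0$ completes the proofs of Theorems 1 and 2. ∎

#### 3) Case for a fixed weight $\mu$

Suppose that $f_k$, with $k$ given by (8), is $\mu$-matched. Take $X_2\sim f_k$ and choose $W$ with $\nu kW|H|^2\sim\mathrm{Gamma}(\mu)$. Then $\mathbb EW=1$ by (8). Give $X_1$ the amplitude $\sqrt{PW}$ and an independent uniform phase. Adding independent noise cannot reduce entropy, so
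$$I(X_1,X_2;Y)\ge h(HX_1)-\log\pi e,\qquad I(X_2;Y|X_1)\ge h(X_2)+\mathbb E\log\frac{PW}{\pi e}. \tag{21}$$
The terms on the right are given by
$$\begin{aligned}
h(HX_1)&=\log\frac{\pi P\,\Gamma(\mu)}{\nu k}+\mu-\nu\psi(\mu),\\
h(X_2)&=\log(\pi\Omega(k))+\mathbb E\log|H|^2-\mu/\nu,\\
\mathbb E\log(W|H|^2)&=\psi(\mu)-\log(\nu k).
\end{aligned}$$
Thus the bounds (21) are the expressions in (9) without the $o(1)$ terms. Their weighted sum is $\mu\log P+J_a(\mu)$, so by part 1 both are asymptotically tight.

It remains to check the matching condition. By (8), $K\ge\mu/\nu$.

- For fixed $a$, we have $K\to\infty$ as $\mu\downarrow1$. Lemma 4(b), with $a_0=a$ and $d=\frac12$, therefore applies for all $\mu$ close to one.
- For $\epsilon\in(0,1)$ and $\mu\le2-\epsilon$, we have $K\ge2+\epsilon$. Since $L\to0$ as $a\to\infty$, Lemma 4(b), with $a_0=2$ and $d=\epsilon/2$, applies to all these $\mu$ once $a$ is large.

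This proves part 2.

For part 4, take $X_2$ uniform on $\mathcal D$, $\mu W\sim\mathrm{Gamma}(\mu)$, and an independent uniform PT phase. We have $h(HX_1)\ge h(X_1)+\mathbb E\log|H|^2$, and $\mathbb E\log|H|^2=\log a^2$ by the mean value property. Then (21) gives
$$V_P(\mu)-\mu\log P\ge\log\big(a^2\Gamma(\mu)\mu^{-\mu}\big).$$
Choose $k=\mu/(\nu a^2)$ in (7) and put $t=|H|^2/a^2-1$. This shows that $J_a(\mu)$ exceeds the right side by at most
$$\nu\log\mathbb E\big[e^{\mu t/\nu}/(1+t)\big].$$
Here $\mu/\nu\le3$ and $t\in[-\frac34,\frac54]$, so the bracket is at most $1+t/\nu+Ct^2$. Since $\mathbb Et=1/(2a^2)$ and $|t|\le3/a$, the excess is at most $C\mu/a^2$. This completes the proof of Theorem 3. ∎

## III. Numerical Results

The numbers in this section are evaluations of the asymptotic formulas. When $R\to\infty$ and $\xi\to0$, the loss is asymptotic to $\frac12\alpha e^\gamma e^{2R}/P$. The table lists this coefficient, the coefficient in the last line of (6), and $\bar\mu_a$.

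| $a$ | coefficient of $e^{2R}/P$ | coefficient of $(e^R/P)^{2/3}$ | $\bar\mu_a$ |
|---|---|---|---|
| 0.2 | 0.124 | 1.68 | n/a |
| 1 | 0.223 | 1.46 | n/a |
| 2 | 0.198 | 1.07 | 2.214 |
| 10 | 0.074 | 0.32 | 2.007 |

The largest BD rate is $\log(P/e)+o(1)$, as in [7]. Indeed, Lemma 3 with $f=0$, applied as in (16), and Jensen's inequality give the upper bound. A uniform $X_2$ on a constant-envelope carrier attains it.

As $a\to\infty$ with $\mu$ fixed, (8) gives $ka^2\to\mu/\nu$ and $a^2\Omega(k)\to e^{\mu/\nu}$. In this limit the point (9) lies $\log\mu-\psi(\mu)$ below the largest BD rate, and its loss is $\log(\mu/\Gamma(\mu))+\nu\psi(\mu)-\nu$.

| $\mu$ | $\downarrow1$ | 1.25 | 1.5 | $\uparrow2$ |
|---|---|---|---|---|
| distance from the largest BD rate (nat) | 0.577 | 0.451 | 0.369 | 0.270 |
| sum-rate loss (nat) | 0 | 0.015 | 0.044 | 0.116 |

## IV. Conclusions

For fixed $a>0$, and BD rates bounded away from zero with $e^R=o(P)$, we have found the leading term of the high-SNR sum-rate loss of the AM-MAC. A Gaussian carrier attains it throughout this range, whereas a lossless reflector does so only when $R-\frac14\log P\to-\infty$. For $a>1$, an arc with non-vanishing loss is also determined explicitly, and for strong direct links the formula stops being exact at weight $\mu=2$. The exact limit of the boundary with non-vanishing loss remains open for $a\le1$ and for $\mu\ge\mu_a$, and the proof gives no numerical value for $\mu_a$.

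## Appendix A

We collect the properties of $F$ and $G$.

As $s\to\infty$, $F(s)=\frac12(\log2s-\gamma)+o(1)$. Hence $F^{-1}(R)\sim\frac12e^{2R+\gamma}$ as $R\to\infty$. The function $sF'(s)=\mathbb E[sT/(1+2sT)]$ is increasing. For $s$ bounded away from zero, $F((1+\epsilon)s)-F(s)$ is therefore bounded below by a positive constant. In particular, $F^{-1}(R+o(1))\sim F^{-1}(R)$ when $\liminf R>0$.

The function $G$ is nondecreasing and concave. The supremum in (5) may be restricted to bounded $U$, because $\min(U,n)\to U$ and mutual information is lower semicontinuous.

Let $\phi_b(y)=y^2$ for $|y|\le b$ and $\phi_b(y)=2b|y|-b^2$ otherwise. This function is $2b$-Lipschitz. Using the output density proportional to $e^{-\phi_b}$ gives
$$G(m)\le\log\int e^{-\phi_b}+\mathbb E\phi_b(N)-h(N)+2bm.$$
Thus $G$ is finite. Letting $m\downarrow0$ and then $b\to\infty$ shows that $G(0+)=0$. So $G$ is continuous and the minimum in (6) exists.

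Finally, following [16], let $U=u$ with probability $m/u$ and $U=0$ otherwise. Keeping only the contribution of $U=u$ to $I_U$, lower semicontinuity of divergence and Fatou's lemma give
$$\liminf_{m\downarrow0}\frac{G(m)}m\ge\frac1u\,\mathbb E\,D\big(\mathcal N(\sqrt Tu,\tfrac12)\,\big\|\,\mathcal N(0,\tfrac12)\big)=u.$$
Since $u$ is arbitrary, $G(m)/m\to\infty$.

## Appendix B

We prove Lemma 1. Condition on a value of $Q$. Put $\kappa=S/(1+S)$, $p=\mathbb EW$ and $D_0=D(Y\|\mathcal{CN}(0,1+S))$, and let
$$y=\frac{\mathbb E|Y|^2}{1+S}=1-\kappa+\kappa p(1-\bar g).$$
Direct computation gives
$$C_{\rm sum}-I(X_1,X_2;Y)=D_0+1-y=\ell+\kappa(1-p),\qquad\ell\triangleq D_0+\kappa p\bar g.$$
The average of $p$ over $Q$ is at most one, so the average of $\ell$ is at most $\delta$.

The Gaussian entropy bound gives $D_0\ge y-1-\log y$, and hence $\ell\ge\kappa(p-1)-\log y$. Let $b=\max(1-\bar g,1/e)$. Using $\log y\le\log b+y/b-1$ and $y\le1-\kappa+\kappa pb$, we obtain
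$$\ell\ge-\log b-(1-\kappa)(1/b-1)\ge\big(1-e(1-\kappa)\big)\bar g.$$
Averaging over $Q$ proves the first claim.

Talagrand's inequality [10] states that any complex variable $V$ can be coupled with $V_0\sim\mathcal{CN}(0,1)$ so that $\mathbb E|V-V_0|^2\le D(V\|V_0)$. Apply it to $V=Y/\sqrt{1+S}$, extend the coupling to $(X_1,X_2,Z)$, and set $T=|V_0|^2$. Since $(1-\sqrt{1-g})^2\le g$, the variable $E=|\sqrt{\kappa W}-\sqrt T|$ satisfies
$$\|E\|_2\le\sqrt{\kappa p\bar g}+\sqrt{1-\kappa}+\sqrt{D_0}\le\sqrt{3(\ell+1/S)}.$$

The function $\iota(w)$ is nondecreasing. Also, $\iota(w)-\log w$ is nonincreasing, because it equals $h(X_2+Z/\sqrt{Pw})$ up to a constant. Therefore
$$\iota(W)\le\iota(T)+\log(1/\kappa)+2\log(1+E/\sqrt T).$$
Use $\log(1+x)\le\sqrt x$, the Cauchy–Schwarz inequality and $\mathbb ET^{-1/2}=\sqrt\pi$. This gives
$$I(X_2;Y|X_1)=\mathbb E\iota(W)\le\bar I+1/S+2(3\pi)^{1/4}(\ell+1/S)^{1/4}.$$
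Averaging over $Q$ proves the second claim, by Jensen's inequality and the concavity of $\bar I$ in the law of $X_2$. ∎

## Appendix C

We prove Lemma 2. Fix $T>0$ and put $r=\sqrt{PT}$ and $\rho=1-U/\sqrt P$. Write the output as $\tilde Y=e^{j\theta}(r\rho+Z')$, where $Z'\sim\mathcal{CN}(0,1)$ is independent of $(U,\theta)$. Let $\eta=\angle(r\rho+Z')$. Then $\phi=\angle\tilde Y\in[-\pi,\pi)$ equals $\theta+\eta$ modulo $2\pi$, so $|\phi|\le|\theta+\eta|$. By symmetry, $\mathbb E[\eta|U,\theta]=0$.

For $b>0$ we have $b|\angle(b+Z')|\le\pi|Z'|$, and $b\angle(b+Z')\to\Im Z'$ as $b\to\infty$. Hence
$$\omega\triangleq(1+2r^2)\,\mathbb E\eta^2$$
is bounded uniformly in $T$ for large $P$, and tends to $1$ for each $T$.

*Upper bound.* We have $h(\tilde Y)\le h(|\tilde Y|^2)+h(\phi)-\log2$. The variable $|\tilde Y|^2$ is a degraded version of $r\rho+\Re Z'$, and its variance given $\rho$ is at most $1+2r^2$. Bounding $h(|\tilde Y|^2\,|\,\rho)$ and $h(\phi)$ by Gaussian entropies gives
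$$\iota(T)\le I(\rho;r\rho+N)+\tfrac12\log\big((1+2r^2)(\mathbb E\theta^2+\mathbb E\eta^2)\big).$$
The first term averages over $T$ to $I_U$. The second equals $\frac12\log(2sT+\mathbb E\theta^2+\omega)$, which is at most $\frac12\log(1+2sT)+\frac12|\mathbb E\theta^2+\omega-1|$. Dominated convergence proves the upper bound.

*Lower bound.* Let $\theta$ be Gaussian and independent of $U$. Then
$$\iota(T)=I(\theta;\tilde Y)+I(\rho;\tilde Y|\theta),$$
and the second term equals $I(\rho;r\rho+N)$.

The integer $n=(\theta+\eta-\phi)/2\pi$ satisfies $\mathbb E|n|\le\mathbb E|\theta+\eta|/\pi$. Its entropy $\mathsf H(n)$ is therefore uniformly bounded and tends to zero for each $T$. The variable $\eta$ is independent of $\theta$, and Gaussian noise is the worst additive noise for a Gaussian input. Hence
$$I(\theta;\tilde Y)\ge I(\theta;\theta+\eta)-\mathsf H(n)\ge\tfrac12\log(1+2sT/\omega)-\mathsf H(n).$$
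The logarithmic term is at least $\frac12\log(1+2sT)-\frac12\log\max(\omega,1)$. Dominated convergence completes the proof. ∎

## Appendix D

We prove Lemma 4.

*Step 1: The Mellin transform of $|H|^2$.* Write $|H|^2=(1+a)^2e^{-L\tau}$ with $\tau\in[0,1]$. The circle of radius $|H|$ about the origin meets $a+\mathcal D$ in an arc of half-angle $\varphi$. By the law of cosines,
$$\sin^2\frac\varphi2=\frac{\sinh(L\tau/4)\sinh(L(1-\tau)/4)}{\cosh(L/4)}<\frac12.$$
Thus $\varphi$ is proportional to $\sqrt{\tau(1-\tau)}\,b_L(\tau)$, where $b_L(\tau)=b_L(1-\tau)$ and $b_L(0)=1$. The function $b_L(\tau)$ is real-analytic on $\mathbb R\times[0,1]$ and even in $L$, with $b_0\equiv1$.

The area element divided by $|H|^2$ is $\frac L2\,d\tau\,d\angle H$. So under $f_k$ we have $\mathbb Ee^{-L\tau\zeta}=M(\zeta)/M(0)$, where
$$M(\zeta)=\int_0^1e^{-L\zeta\tau}\sqrt{\tau(1-\tau)}\;b_L(\tau)\,e^{-K(1-e^{-L\tau})}\,d\tau.$$

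*Step 2: Proof of (a).* The density of $\tau$ is a function symmetric about $\frac12$ times a decreasing one, so $\mathbb E\tau\le\frac12$. Jensen's inequality gives $\mathbb E|H|^2\ge(1+a)^2e^{-L/2}=a^2-1$.

If $f_k$ is $\mu$-matched, then $\mathbb E(W')^\zeta\,\mathbb E|H|^{2\zeta}=\Gamma(\mu+\zeta)/\Gamma(\mu)$ for $\Re\zeta>-\mu$. Hence $M$ has no zeros in that half-plane.

On the other hand, the endpoint expansion of Fourier integrals [17, §2.8] gives
$$\frac{(L\zeta)^{3/2}M(\zeta)}{\Gamma(3/2)}=1-j\,e^{-L\zeta-K(1-e^{-L})}+o(1)$$
as $\Im\zeta\to+\infty$, uniformly for bounded $\Re\zeta$. Apply Hurwitz's theorem to the translates by $2\pi jn/L$. It shows that $M$ has zeros whose real parts tend to $-K(1-e^{-L})/L=-4ak/L$. Therefore $4ak/L\ge\mu$.

*Step 3: A model transform.* From now on assume the hypotheses of (b). Constants depend only on $a_0$ and $d$, and $L$ is bounded. Put
$$\varepsilon=(K+1/L)^{-1},\qquad n=1+KL,\qquad z=L(K+\zeta).$$
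We compare $M(\zeta)$ with
$$B(z)=\int_0^1e^{-z\tau}\sqrt{\tau(1-\tau)}\,d\tau=\frac\pi{2z}e^{-z/2}I_1(z/2)=\frac\pi8e^{-z/2}\prod_{i\ge1}\Big(1+\frac{z^2}{t_i^2}\Big).$$
Here the $t_i/2$ are the positive zeros of the Bessel function of order one, so $t_1>7$ and $t_{i+1}-t_i>2\pi$ [18, §§10.21, 10.32]. We claim that
$$|B(z)|\ge c\min(1,\Re z)(1+|z|)^{-3/2},\qquad\Re z>0. \tag{22}$$

For $\Re z\ge1$, this follows from the absence of zeros and the expansion $z^{3/2}B(z)=\Gamma(\frac32)\big(1\mp je^{-z}+O(1/|z|)\big)$, valid for $\pm\Im z\ge0$ [18, §10.40]. For $z=x+jy$ with $0<x<1$, the product formula gives
$$\Big|\frac{B(x+jy)}{B(1+jy)}\Big|^2\ge\prod_{t=\pm t_i}\frac{x^2+(y-t)^2}{1+(y-t)^2}\ge cx^2.$$
Indeed, the factor with $t$ nearest to $y$ is at least $x^2$, and the spacing of the zeros bounds the remaining product from below. This proves (22).

*Step 4: Comparison.* We show that
$$M(\zeta)=B(z)\big(1+O(\varepsilon)\big)\quad\text{uniformly for }\Re\zeta\ge-2-d. \tag{23}$$
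The difference is $M(\zeta)-B(z)=\int_0^1e^{-L\zeta\tau}\chi(\tau)\,d\tau$, where
$$\chi(\tau)=\sqrt{\tau(1-\tau)}\,e^{-K(1-e^{-L\tau})}E(\tau),\qquad E(\tau)=b_L(\tau)-e^{-K(L\tau-1+e^{-L\tau})}.$$
By Step 1, $\|b_L-1\|_{C^2}\le CL^2$ and $b_L(0)=1$. Hence
$$|E|\le CL^2(\tau+K\tau^2),\qquad|E'|\le CL^2(1+K\tau),\qquad|E''|\le CL^2(K+K^2L^2\tau^2).$$
Put $\vartheta=KL^2/n^2$. Since $KL\le n\le CK$, these bounds imply $|E^{(i)}|\le C\vartheta n^i(1+n\tau)^2$ for $i\le2$. The $i$th derivative of $e^{-K(1-e^{-L\tau})}$ is at most $Cn^ie^{-cn\tau}$ in modulus. Consequently,
$$|\chi|\le C\vartheta\sqrt\tau\,e^{-cn\tau},\qquad|\chi^{(i)}|\le C\vartheta\min(\tau,1-\tau)^{1/2-i}\quad(i\le2).$$

The factor $e^{-L\zeta\tau}$ is bounded. If $|L\zeta|\le4n$, the first estimate bounds the integral by $C\vartheta n^{-3/2}$. Otherwise, integrate by parts once, bound the two end intervals of length $1/|L\zeta|$ directly, and integrate by parts again between them. The second estimate then gives $C\vartheta|L\zeta|^{-3/2}$. In both cases
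$$|M(\zeta)-B(z)|\le C\vartheta(1+|z|)^{-3/2}.$$
Since $K\ge2+2d$, we have $\min(1,\Re z)\ge cKL/n$. By (22), the relative error is at most $C\vartheta n/(KL)=C\varepsilon$. This proves (23). In particular, for small $\varepsilon_0$, $M$ has no zeros in this half-plane.

*Step 5: Variation along vertical lines.* Let $\zeta=x+jy$ with $x\ge-2-d$. Put $z_0=L(K+x)$ and $v=|y|/\sqrt{x+3}$. Since $K+x\ge d$,
$$\frac{L|y|}{1+z_0}\le\frac{C|y|}{1/\varepsilon+x+3}\le C\sqrt\varepsilon\,v.$$
On the positive axis, $B(z_0)$ and $|B'(z_0)|$ are comparable to $(1+z_0)^{-3/2}$ and $(1+z_0)^{-5/2}$. Therefore
$$|B(z)-B(z_0)|\le L|y|\,|B'(z_0)|\le C\sqrt\varepsilon\,v\,B(z_0).$$

We also have $B(z_0)/|B(z)|\le C(1+v)^{5/2}$, by the following three cases.

- If $z_0\ge1$, it follows from (22).
- If $z_0<1$ and $L|y|\le1$, it holds because $B$ has no zeros in $|z|\le2$.
- If $z_0<1<L|y|$, it follows from (22) and $1/z_0<|y|/(K+x)\le Cv$.

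Combining these estimates with (23) gives
$$\Big|\frac{M(x)}{M(x+jy)}-1\Big|\le C\sqrt\varepsilon\,(1+v)^{7/2}. \tag{24}$$

*Step 6: Positivity.* For $w>0$, define
$$q(w)=\frac1{2\pi j}\int_{\Re\zeta=x}\frac{\Gamma(\zeta+2)}{M(\zeta)}\,w^{-\zeta-1}\,d\zeta,\qquad x>-2.$$
By (24) and the exponential decay of $\Gamma$, the integral converges and does not depend on $x$. It is real by conjugation symmetry. With $M$ replaced by $1$, it equals $we^{-w}$.

For $w\ge1$, choose $x=w-2$. Keeping the first $6\lceil w\rceil$ factors of the product below and applying Bernoulli's inequality gives
$$\frac{|\Gamma(w+jy)|}{\Gamma(w)}=\prod_{i\ge0}\Big(1+\frac{y^2}{(w+i)^2}\Big)^{-1/2}\le\Big(1+\frac{y^2}{169w}\Big)^{-3}.$$
Then (24) and Stirling's bound yield
$$|M(x)q(w)-we^{-w}|\le C\sqrt\varepsilon\,\Gamma(w)\,w^{3/2-w}\le C\sqrt\varepsilon\,we^{-w}.$$

For $w<1$, move the contours for both $q(w)$ and $we^{-w}$ to $x=-2-d$, crossing only the pole at $-2$. By (24),
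$$M(x)q(w)-we^{-w}=w\Big(\frac{M(x)}{M(-2)}-1\Big)+O\big(\sqrt\varepsilon\,w^{1+d}\big).$$
The first term on the right is nonnegative, because $M$ is positive and decreasing on the real axis.

Thus $q>0$ on $(0,\infty)$ when $\varepsilon_0$ is small. By Mellin inversion, $M(0)q$ is a probability density with moments $\Gamma(\zeta+2)M(0)/M(\zeta)$. A variable with this density, multiplied by an independent copy of $|H|^2/(1+a)^2$, has moments $\Gamma(\zeta+2)$ and hence has the law $\mathrm{Gamma}(2)$. So $f_k$ is $2$-matched. For $\mu<2$, multiplying by an independent $\mathrm{Beta}(\mu,2-\mu)$ variable turns $\mathrm{Gamma}(2)$ into $\mathrm{Gamma}(\mu)$. ∎
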